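\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\M}{\mathcal M}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Endogenous Heteroskedasticity without a Control Function:\\ Which Scalar-Error Models Does Completeness Identify?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Additive instrumental variable models are identified by an exogenous instrument and a rank condition on the observed first stage. This paper determines which models of heterogeneous effects share that property. The outcome is a smooth function of a bounded treatment and a continuous scalar error, it increases strictly in the error, and the error is independent of the instrument. Suppose a model has at least five structural functions and no response curve common to all of them. I show that every complete first stage identifies it if and only if, after a known change of variables, it is contained either in the additive model $Y=m(D)+\varepsilon$ or in the linear model with endogenous heteroskedasticity $Y=\beta D+(1+\delta D)\varepsilon$. Every other such model leaves average effects unidentified at some distribution with a complete, possibly weak, first stage. The linear heteroskedastic model needs no control function. Any binary instrument that stochastically increases the treatment identifies it, whether the treatment is discrete, continuous or mixed. Under bounds on the parameters and on the error's density and second moment, a minimum distance estimator converges at the root-$n$ rate.
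\end{abstract}

\section{Introduction}

This paper asks how much treatment effect heterogeneity the standard instrumental variable (IV) conditions can handle. These conditions are an exogenous instrument $Z$ and a rank condition that involves only $Z$ and the treatment $D$. They identify the linear model with constant effects. With the rank condition strengthened to completeness, they identify the additive model $Y=m(D)+\varepsilon$ (Newey and Powell, 2003). When the treatment also changes the scale of the error, two-stage least squares (2SLS) is generally inconsistent for the average effect. Alejo, Galvao, Martinez-Iriarte and Montes-Rojas (2024) seek a remedy for this endogenous heteroskedasticity that covers discrete and continuous treatments alike. Their remedy specifies a first-stage equation and a polynomial control function. Whether such a model of selection is needed is left open.

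I answer this question by classifying the models for which it is not needed. A model is any collection of smooth equations $Y=q(D,\varepsilon)$ that are strictly increasing in a continuous scalar error independent of $Z$. The treatment lies in a cube, and selection is unrestricted. Consider a model with at least five members that do not all share a response curve. Theorem~\ref{thm:main} shows that every complete first stage identifies the model if and only if, after one known change of variables, it is contained in one of the two families
\[
Y=m(D)+\varepsilon\qquad\text{and}\qquad Y=\beta D+(1+\delta D)\varepsilon .
\]
If the model contains all linear equations with constant effects, there is no change of variables, and the second family is available only for a scalar treatment. In this sense, linear endogenous heteroskedasticity is the only heterogeneity that can be added to the linear IV model under the standard conditions.

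For the equation of Alejo et al.\ (2024), with an independent instrument, the result draws an exact line. If the skedastic function is affine, any binary instrument that stochastically increases $D$ identifies the average effect, whatever the type of $D$. If the model allows homoskedasticity and even one nonaffine skedastic function, there are distributions with a complete first stage that are consistent with any two prescribed average effects. This holds for finite supports too. The general counterexamples use an instrument to which only part of the population responds. When the location and scale functions are both nonparametric, they exist for every first stage whose densities are uniformly Lipschitz and bounded below on some interval.

The positive result leads to an estimator. It chooses $(\beta,\delta)$ to minimize the Kolmogorov--Smirnov distance between the residuals of the two instrument groups. Under boundedness conditions I give a finite-sample root-$n$ error bound in which selection enters only through the usual first-stage coefficient.

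Earlier work on heterogeneous effects takes two routes. The first restricts selection. Florens, Heckman, Meghir and Vytlacil (2008), Imbens and Newey (2009), Torgovitsky (2015), D'Haultf\oe uille and F\'evrier (2015) and Newey and Stouli (2021) use a control variable. Chernozhukov, Fern\'andez-Val, Han and W\"uthrich (2024) restrict the dependence between outcomes and selection. The second route leaves selection free, but its identifying conditions involve the outcome as well as $(D,Z)$. This is true of Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007), Chen, Chernozhukov, Lee and Newey (2014) and, for the additive model with discrete instruments, Centorrino, F\`eve and Florens (2019). Closest to the positive result here are Abrevaya and Xu (2023), who identify mean and variance effects of a binary treatment under a nonzero variance condition, and Machado and Santos Silva (2019), who estimate parametric location-scale models from IV moment conditions. To my knowledge, neither the classification nor the global identification of $(\beta,\delta)$ from observed stochastic dominance has appeared before.

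The argument borrows ideas from web geometry (Blaschke and Bol, 1938). For a scalar treatment, the response curves of two structural functions and the lines $D=d$ form a three-web, and the criterion in Lemma~\ref{lem:pair} is a global form of hexagonality. The logarithmic identity in Example~\ref{ex:linear} is the classical fact that three pencils of lines form a hexagonal web. Bol's theorem classifies the webs in which all three-subwebs are hexagonal. Here only those containing the lines $D=d$ are restricted, so a separate proof is required. Bol's exceptional web explains why five members are needed.

Section~\ref{sec:model} sets up the problem, and Section~\ref{sec:id} gives the classification. Section~\ref{sec:ex} works through examples. Section~\ref{sec:est} treats estimation and inference, and Section~\ref{sec:concl} closes. Proofs are in the Appendix.

\section{Models with unrestricted selection}\label{sec:model}

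\subsection{Model}

The outcome satisfies
\begin{equation}\label{eq:model}
Y=q(D,\varepsilon),\qquad D\in\D=[0,1]^p .
\end{equation}
Write $q_d=q(d,\cdot)$, and call $q(\cdot,u)$ a response curve. Smooth means $C^\infty$. Covariates are held fixed until Remark~\ref{rem:cov}. The next two assumptions are maintained throughout.

\begin{assumption}\label{as:q}
Every structural function $q$ is smooth on $\D\times\R$, each $q_d$ is an increasing diffeomorphism of $\R$, and $q_0(u)=u$.
\end{assumption}

\begin{assumption}\label{as:iv}
The error $\varepsilon$ has a Lebesgue density and is independent of $Z$.
\end{assumption}

The normalization $q_0(u)=u$ makes $\varepsilon$ the potential outcome at $d=0$. The average effect of $d$ is $E[q(d,\varepsilon)-\varepsilon]$. A structural function \emph{generates} a distribution of $(Y,D,Z)$ if its residual $q_D^{-1}(Y)$ satisfies Assumption~\ref{as:iv}. A \emph{model} $\M$ is a set of structural functions, which may be parametric or nonparametric.

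The \emph{first stage} is the distribution of $(D,Z)$. It is \emph{complete} if $D$ has support $\D$ and, for bounded $\chi$, $E[\chi(D)|Z]$ is almost surely constant only when $\chi(D)$ is. For $p=1$, it satisfies \emph{dominance} if $Z$ is binary and $F_{D|Z=1}\le F_{D|Z=0}$, with strict inequality somewhere. Dominance concerns observed distributions and allows defiers.

\begin{definition}
Completeness identifies $\M$ if no distribution with a complete first stage is generated by two members of $\M$. Identification by dominance is defined in the same way.
\end{definition}

Without covariates, the outcome equation of Alejo et al.\ (2024) can be written
\begin{equation}\label{eq:agmm}
Y=\alpha_2+\alpha_1D+g(D)(\varepsilon-\alpha_2),\qquad E[\varepsilon]=\alpha_2,\quad g(0)=1 .
\end{equation}
For $g(d)=1+\delta d$ with $\delta>-1$ it becomes the \emph{linear heteroskedastic model}
\begin{equation}\label{eq:linear}
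Y=\beta D+(1+\delta D)\varepsilon,
\end{equation}
whose average effect per unit of treatment is $\alpha_1=\beta+\delta E[\varepsilon]$.

\subsection{Motivation: A full-rank first stage is not always enough}

\begin{example}\label{ex:quad}
Let $D$ and $Z$ take the values $0,1,2$, and let $\varepsilon$ be uniform on $[-6,-2]\cup[2,6]$. Let $Y=g(D)\varepsilon$ with $g(d)=1+d(d-1)/2$, so all average effects are zero. Set $D=0$ if $Z=0$ or $\varepsilon<0$. Otherwise the conditional probabilities of $D=1$ and $D=2$ are
\[
\begin{array}{ccccc}
\toprule
 &\varepsilon\in[2,3)&\varepsilon\in[3,4)&\varepsilon\in[4,5)&\varepsilon\in[5,6]\\
\midrule
Z=1&(0,1)&(1/2,0)&(0,0)&(0,0)\\
Z=2&(0,1)&(1/2,1/2)&(1/2,0)&(1/4,0)\\
\bottomrule
\end{array}
\]
Given $Z$ alone, they are $(0,0)$, $(1/16,1/8)$ and $(5/32,3/16)$. The first stage therefore has full rank.

Now $Y-D$ equals $\varepsilon$, $\varepsilon-1$ or $2\varepsilon-2$ as $D$ equals $0$, $1$ or $2$. Adding up the mass that lands in each unit interval shows that $Y-D$ has the distribution of $\varepsilon$ for every value of $Z$. The data thus also satisfy $Y=D+\tilde\varepsilon$ with $\tilde\varepsilon$ independent of $Z$. The 2SLS estimand is one, and no specification test can detect the error. Since $D$ is stochastically increasing in $Z$ given $\varepsilon$, the example can even be generated without defiers.
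\end{example}

The skedastic function in this example is quadratic. The next section shows that no such example exists within \eqref{eq:linear}, and that essentially only the additive model shares this property.

\section{A classification of the identified models}\label{sec:id}

I first ask when a complete first stage tells two structural functions apart.

\begin{definition}
Distinct structural functions $q$ and $\tilde q$ are \emph{aligned} if
\begin{equation}\label{eq:aligned}
H_d:=q_d^{-1}\circ\tilde q_d=\Phi_{\chi(d)}\qquad\text{for all }d\in\D .
\end{equation}
Here $\chi$ is smooth and real valued with $\chi(0)=0$, and $(\Phi_t)_{t\in\R}$ is the flow of $\dot u=B(u)$ for a smooth function $B$ that is nonzero almost everywhere. Call $\chi$ the index and $B$ the generator.
\end{definition}

Given a first-stage density $f(d|z)$, a \emph{dilution} of it is $\eta f(d|z)+(1-\eta)f_*(d)$, where $0<\eta\le1$ and $f_*$ is a density. Dilution adds people who ignore the instrument. It multiplies every contrast $E[\chi(D)|Z=z]-E[\chi(D)|Z=z']$ by $\eta$, so nonzero contrasts stay nonzero.

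\begin{lemma}\label{lem:pair}
Let $q\ne\tilde q$.
\begin{enumerate}
\item[(a)] If they are aligned and generate the same distribution, then $E[\chi(D)|Z]$ is constant.
\item[(b)] If they are not aligned, there is a compact interval $J$ with the following property. Take any distribution of $Z$ and any uniformly bounded conditional density $f(d|z)$. Take any bounded, compactly supported density $f_0$ on $\D\times\R$ that is bounded away from zero on $\D\times J$, and let $f_*$ be its first marginal. For all small $\eta>0$, both $q$ and $\tilde q$ generate a distribution whose first stage is $\eta f(d|z)+(1-\eta)f_*(d)$. Each residual has the law it would have if $(D,q_D^{-1}(Y))$ had density $f_0$. For suitable $f_0$, the two average effect functions differ.
\end{enumerate}
\end{lemma}

Two additive structural functions are aligned, with $B=1$ and $\chi=\tilde m-m$. The next case is less evident.

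\begin{example}\label{ex:linear}
Take parameters $(\beta,\delta)\neq(\tilde\beta,\tilde\delta)$ in \eqref{eq:linear}, and put $a=\tilde\beta-\beta$ and $b=\tilde\delta-\delta$. Then $H_d(u)=u+(a+bu)d/(1+\delta d)$. The flow of $B(u)=a+bu$ is
\begin{equation}\label{eq:flow}
\Phi_t(u)=u+G_b(t)(a+bu),\qquad G_b(t):=\int_0^te^{bs}\dd s .
\end{equation}
Hence the pair is aligned, with the strictly increasing index
\begin{equation}\label{eq:chi}
\chi(d)=\int_0^d\frac{\dd x}{(1+\delta x)(1+\tilde\delta x)} .
\end{equation}
For $b\neq0$, the two residuals satisfy
\[
\log|a+b\varepsilon|-\log|a+b\tilde\varepsilon|=\log\frac{1+\tilde\delta D}{1+\delta D}.
\]
The instrument affects the distribution of neither term on the left, but under dominance it shifts the right side. The comparison is additive on a scale that depends on the pair being compared.
\end{example}

The classification requires the model not to be too small.

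\begin{assumption}\label{as:rich}
(i) $\M$ has at least five members. (ii) There is no $u$ for which the response curve $q(\cdot,u)$ is the same for all $q\in\M$.
\end{assumption}

Part (ii) says that the model does not dictate any individual's response to treatment. Both parts hold if $\M$ contains five structural functions with constant effects.

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:q}--\ref{as:rich}, the following are equivalent.
\begin{enumerate}
\item[(i)] Completeness identifies $\M$.
\item[(ii)] No distribution with a complete first stage is generated by two members of $\M$ with different finite average effects.
\item[(iii)] There is a smooth $T$ on $\D\times\R$, with each $T(d,\cdot)$ an increasing diffeomorphism of $\R$, such that either
\begin{equation}\label{eq:A}
T(d,q(d,u))=m_q(d)+T(0,u)\qquad\text{for all }q\in\M,
\end{equation}
or, for one smooth $S:\D\to\R$ with $S(0)=0$,
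\begin{equation}\label{eq:H}
T(d,q(d,u))=\beta_qS(d)+\{1+\delta_qS(d)\}T(0,u)\qquad\text{for all }q\in\M .
\end{equation}
\end{enumerate}
\end{theorem}

The functions $T$ and $S$ are common to all members, so the researcher knows them. Only the function $m_q$, or the numbers $\beta_q$ and $\delta_q$, are unknown. For extensions of the linear IV model, $T$ and $S$ drop out.

\begin{corollary}\label{cor:linear}
Suppose $\M$ contains $q(d,u)=\alpha'd+u$ for every $\alpha\in\R^p$.
\begin{enumerate}
\item[(a)] Completeness identifies $\M$ if and only if all members have the form $m(d)+u$, or $p=1$ and all members have the form \eqref{eq:linear}.
\item[(b)] For $p=1$, dominance identifies $\M$ if and only if all members have the form \eqref{eq:linear}.
\end{enumerate}
\end{corollary}

Part (b) places no condition on the support of $D$ within $[0,1]$. It therefore identifies \eqref{eq:linear} for binary, ordered, continuous and censored treatments.

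The counterexamples behind Theorem~\ref{thm:main} have a continuous treatment. For location-scale equations, the same criterion holds with a finite support. For finite $\D$, smoothness in $d$ is vacuous and densities in $d$ refer to counting measure.

\begin{theorem}\label{thm:ls}
Let $\D$ be $[0,1]^p$ or a finite set containing $0$. Let $q=m(d)+g(d)u$ and $\tilde q=\tilde m(d)+\tilde g(d)u$ be distinct structural functions. Completeness identifies $\{q,\tilde q\}$ if and only if $\tilde m-m$ and $\tilde g-g$ are linearly dependent on $\D$. If they are linearly independent, the conclusion of Lemma~\ref{lem:pair}(b) holds.
\end{theorem}

\begin{remark}\label{rem:scope}
The negative results say that completeness gives no guarantee. A larger model may still be identified at many distributions, for instance when $D=Z$. By Lemma~\ref{lem:pair}(b), a guarantee for such a model must bound the strength of the instrument, restrict selection, or involve the distribution of the outcome.
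\end{remark}

\begin{remark}
Part (ii) of Assumption~\ref{as:rich} serves to obtain a single change of variables. If it fails, the common response curves cut $\D\times\R$ into bands. Aligned members remain distinct and aligned on each band, so the necessity of \eqref{eq:A} or \eqref{eq:H} holds band by band.
\end{remark}

\begin{remark}\label{rem:cov}
All results apply conditionally on covariates $X$. The equation of Alejo et al.\ (2024) with a positive skedastic function of degree one has the form \eqref{eq:linear} at each $X=x$, with the same $\alpha_1$. Conditional versions of Assumption~\ref{as:iv} and dominance therefore identify $\alpha_1$ for a bounded treatment. The two sets of assumptions are not nested. I use full independence where they use mean independence, and I drop their first-stage equation and control function.
\end{remark}

\section{Illustrative examples}\label{sec:ex}

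\subsection{Polynomial and exponential skedastic functions}

The next result says exactly when completeness suffices for $\alpha_1$ in \eqref{eq:agmm}. It respects the restriction that the average effect is linear in $d$.

\begin{corollary}\label{cor:g}
Let $\D$ be $[0,1]$, or a finite subset of $\R$ containing $0$ and another point. In \eqref{eq:agmm}, let $(\alpha_1,\alpha_2)\in\R^2$, and let $g$ range over a class of smooth positive functions that includes $g\equiv1$. Then $\alpha_1$ is identified at every distribution with a complete first stage if and only if every $g$ in the class is affine on $\D$. Otherwise, any two values of $\alpha_1$ are consistent with one such distribution.
\end{corollary}

On two points every function is affine, which makes the binary treatment of Abrevaya and Xu (2023) special. With three or more support points, completeness suffices neither for polynomials of degree two nor for $g(d)=\exp(\delta d)$.

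\subsection{Unknown location and scale functions}

If both functions are nonparametric, the counterexample needs no dilution.

\begin{proposition}\label{prop:strong}
Let $\D=[0,1]$. Suppose that on some open interval $f(\cdot|z)$ is Lipschitz and bounded away from zero, both uniformly in $z$. Then some distribution with exactly this first stage is generated both by $q(d,u)=u$ and by a structural function $\tilde m(d)+\tilde g(d)u$ whose average effects are not all zero.
\end{proposition}

\subsection{An exceptional model with four members}

The number five in Assumption~\ref{as:rich} cannot be lowered. The following example is Bol's web. Let $x(d)=(1+d)/3$ on $[0,1]$. For each of the three pairs of points in $\{0,1,\infty\}$, let $q_d$ be the M\"obius map that fixes the pair and sends $x(0)$ to $x(d)$. Lift these maps to the universal cover of the real projective line, which is $\R$, continuously in $d$ and starting from the identity. Add the identity as a fourth member.

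For any two members, the maps $H_d$ fix two given points of the projective line. For two nontrivial members these are their common fixed point and $x(0)$. Orientation-preserving M\"obius maps that fix two given points form a flow. All pairs are therefore aligned, and completeness identifies the model. The generators relative to the identity are $u$, $u-1$ and $u(u-1)$. They have no common zero on the projective line and are linearly independent. Under \eqref{eq:A} or \eqref{eq:H} they would span at most two dimensions.

\section{Estimation and inference}\label{sec:est}

This section estimates \eqref{eq:linear} by minimum distance from independence, a principle due to Manski (1983); see also Brown and Wegkamp (2002). The confidence set inverts a two-sample test, in the manner of Imbens and Rosenbaum (2005). The new ingredient is a global lower bound on the criterion that does not depend on the selection mechanism.

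\subsection{The estimator}

\begin{assumption}\label{as:est}
The sample is i.i.d.\ from \eqref{eq:linear}, with $D\in[0,1]$ and a first stage that satisfies dominance. For some $M\ge1$, the density and the second moment of $\varepsilon$ are at most $M$, and $\theta=(\beta,\delta)$ belongs to $\Theta=\{|\beta|\le M,\ M^{-1}\le1+\delta\le M\}$.
\end{assumption}

Let $\pi=E[D|Z=1]-E[D|Z=0]>0$, and let $\|\cdot\|$ be the $\ell^1$ norm. For $\tilde\theta\in\Theta$ define
\[
\varepsilon(\tilde\theta)=\frac{Y-\tilde\beta D}{1+\tilde\delta D},\qquad
Q(\tilde\theta)=\sup_u\big|P\{\varepsilon(\tilde\theta)\le u\,|\,Z=1\}-P\{\varepsilon(\tilde\theta)\le u\,|\,Z=0\}\big| .
\]

\begin{lemma}\label{lem:stab}
Under Assumptions \ref{as:iv} and \ref{as:est}, $Q(\tilde\theta)\ge c\,\pi^2\|\tilde\theta-\theta\|$ for all $\tilde\theta\in\Theta$, where $c>0$ depends only on $M$.
\end{lemma}

Let $\widehat Q$ be the sample analogue of $Q$. It takes finitely many values, so it attains its minimum on $\Theta$. Let $\widehat\theta$ be a measurable minimizer, and put
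\[
\widehat\alpha_1=\widehat\beta+\widehat\delta\,\frac1n\sum_{i=1}^n\varepsilon_i(\widehat\theta).
\]

\subsection{Inference}

Let $n_*\ge1$ be the size of the smaller instrument group. For $\xi\in(0,1)$, let
\[
\mathcal C=\Big\{\tilde\theta\in\Theta:\widehat Q(\tilde\theta)\le\sqrt{2\log(4/\xi)/n_*}\Big\}.
\]

\begin{theorem}\label{thm:est}
Let Assumptions \ref{as:iv} and \ref{as:est} hold. Conditionally on $Z_1,\dots,Z_n$, the set $\mathcal C$ contains $\theta$ with probability at least $1-\xi$, and
\[
E\|\widehat\theta-\theta\|+E|\widehat\alpha_1-\alpha_1|\le\frac{C}{\pi^2\sqrt{n_*}},\qquad
E[\operatorname{diam}\mathcal C]\le\frac{C\sqrt{\log(4/\xi)}}{\pi^2\sqrt{n_*}},
\]
where $C$ depends only on $M$.
\end{theorem}

Coverage does not use dominance, so it also holds for irrelevant instruments. I do not claim that the power of $\pi$ is optimal.

\section{Conclusion}\label{sec:concl}

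Among smooth scalar-error models that satisfy Assumption~\ref{as:rich}, independence and completeness identify exactly those that, after a known change of variables, are additive or linear with an affine skedastic function. In the second case a control function can be dispensed with. For other nonadditive models, some information beyond completeness is indispensable. A classification for finitely supported treatments outside the location-scale class remains open.

\appendix
\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}

\subsection{Proof of Lemma \ref{lem:pair}}

The residuals satisfy $\varepsilon=H_D(\tilde\varepsilon)$.

\medskip\noindent\emph{Part (a).} Let $O$ be a component of $\{B\neq0\}$, and let $\tau$ be a primitive of $1/B$ on $O$. The events $\{\varepsilon\in O\}$ and $\{\tilde\varepsilon\in O\}$ coincide, and on them $\tau(\varepsilon)=\tau(\tilde\varepsilon)+\chi(D)$. Let $w(Z)$ be bounded with mean zero. Each residual is independent of $Z$, so for $s\ne0$,
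\[
E\Big[w(Z)1\{\tilde\varepsilon\in O\}\,e^{is\tau(\tilde\varepsilon)}\,\frac{e^{is\chi(D)}-1}{is}\Big]=0 .
\]
Dominated convergence as $s\to0$ gives $E[w(Z)1\{\tilde\varepsilon\in O\}\chi(D)]=0$. Since $\tilde\varepsilon$ has a density, $B(\tilde\varepsilon)\neq0$ almost surely. Summing over components gives $E[w(Z)\chi(D)]=0$, which proves (a).

\medskip\noindent\emph{Part (b).} Let $k$ be a bounded function on $\D$ with integral zero. I construct a function $\gamma(d,u)$, linear in $k$, supported in $\D\times J$ and bounded by $C\|k\|_\infty$, such that
\begin{equation}\label{eq:ghost}
\int\gamma(d,u)\dd u=k(d),\qquad\iint\varphi(u)\,\gamma=\iint\varphi(H_d^{-1}(u))\,\gamma=0
\end{equation}
for all $\varphi\in C_c^\infty(\R)$. Neither $J$ nor $C$ depends on $k$.

This suffices. Let $\gamma_z$ correspond to $k=f(\cdot|z)-f_*$. For small $\eta$, the function $f_0+\eta\gamma_z$ is a density for every $z$. Use it as the density of $(D,\varepsilon)$ given $Z=z$, and put $Y=q(D,\varepsilon)$. By \eqref{eq:ghost}, the first stage is the stated dilution, and each residual has its $f_0$ law for every $z$. These laws have densities and compact support. Next choose $(d,u_0)$ with $q_d(u_0)\neq\tilde q_d(u_0)$. The difference of the average effects at $d$ is the integral against $f_0(x,u)$ of
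\[
q_d(u)-u-\tilde q_d(H_x^{-1}(u))+H_x^{-1}(u).
\]
This function is continuous and is nonzero at $(0,u_0)$. The difference is thus nonzero if $f_0$ puts enough mass near that point.

To construct $\gamma$, define the smooth $\R^p$-valued function $\sigma$ by
\[
\nabla_dH_d(u)=\sigma(d,H_d(u)).
\]
Write $\sigma_u=\sigma(\cdot,u)$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\D;\R^p)$.

\medskip\noindent\emph{Case 1: the $\sigma_u$ span at most one dimension.} Then $\sigma(d,u)=A(d)B(u)$ with $A$ and $B$ smooth. By uniqueness for ordinary differential equations, every $H_d$ fixes the zeros of $B$. It therefore maps each component $O$ of $\{B\neq0\}$ onto itself. With $\tau$ as in part (a), $\nabla_d\tau(H_d(u))=A(d)$ for $u\in O$. Hence
\[
\tau(H_d(u))=\tau(u)+\chi(d),\qquad\chi(d)=\int_0^1A(sd)\cdot d\dd s .
\]
Since $q\ne\tilde q$, we have $\chi\not\equiv0$. The interval $\tau(O)$ is then invariant under a nonzero translation, so it is $\R$. Thus the flow of $B$ exists for all times, and \eqref{eq:aligned} holds. As the pair is not aligned, $\{B=0\}$ has positive measure. Take $\gamma=k(d)h(u)$, where $h$ is the uniform density on a bounded subset of $\{B=0\}$ of positive measure.

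\medskip\noindent\emph{Case 2: some $\sigma_{u_1}$ and $\sigma_{u_2}$ are linearly independent.} First, there is a vector field $\kappa$, linear in $k$ and bounded by $C\|k\|_\infty$, with $\int\kappa\cdot\nabla\psi=\int k\psi$ for all smooth $\psi$ on $\D$. To see this, let $k_j$ be the average of $k$ over its last $p-j$ coordinates, so that $k_0=0$ and $k_p=k$. Let $\kappa_j$ be minus the integral of $k_j-k_{j-1}$ in the $j$th coordinate, from $0$ to $d_j$. It vanishes at $d_j=0$ and $d_j=1$, and integration by parts gives the claim.

Choose smooth vector fields $w_1,w_2$, compactly supported inside $\D$, such that $\rho_i(u)=\langle w_i,\sigma_u\rangle$ satisfies $\rho_i(u_j)=1\{i=j\}$. Choose a smooth density $h$ with compact support in $\{\rho_1\neq0\}$. Since $\rho_1$ and $\rho_2$ are linearly independent, there is $\omega\in C_c^\infty(\R)$ with $\int\omega\rho_1=0$ and $\int\omega\rho_2=1$. Let $J$ contain the supports of $h$ and $\omega$. Put
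\[
r(u)=\frac{h(u)\langle\kappa,\sigma_u\rangle}{\rho_1(u)},\qquad c_1=r-\omega\rho_2\int r,\qquad c_2=\omega\rho_1\int r .
\]
Then $\int c_1=\int c_2=0$. Moreover, $K(d,u)=h(u)\kappa(d)-\sum_ic_i(u)w_i(d)$ satisfies $\langle K(\cdot,u),\sigma_u\rangle=0$ for every $u$. Define
\[
\gamma=h(u)k(d)+\sum_ic_i(u)\operatorname{div}w_i(d)-\partial_u(\sigma\cdot K).
\]
Its integral over $u$ is $k$. For smooth $\psi(d,u)$, integration by parts gives
\begin{equation}\label{eq:parts}
\iint\psi\gamma=\iint K\cdot(\nabla_d\psi+\sigma\,\partial_u\psi).
\end{equation}
For $\psi=\varphi(u)$, the right side is $\int\varphi'(u)\langle K(\cdot,u),\sigma_u\rangle\dd u=0$. For $\psi=\varphi(H_d^{-1}(u))$, the term in parentheses vanishes, because $\psi(d,H_d(u))$ does not depend on $d$. This proves \eqref{eq:ghost}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Under (iii), all pairs are aligned. This is clear for \eqref{eq:A}. For \eqref{eq:H} it is Example~\ref{ex:linear} in the coordinate $T(0,u)$, with $S(d)$ in place of $d$. Suppose an aligned pair generates a distribution with a complete first stage. Then Lemma~\ref{lem:pair}(a) and continuity give $\chi\equiv0$, a contradiction. So (iii) implies (i), which implies (ii).

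Next let $Z$ be uniform on $[0,1]^p$ and let $f(d|z)\propto\exp(z'd)$. By uniqueness of Laplace transforms, every dilution of this first stage is complete. By Lemma~\ref{lem:pair}(b), condition (ii) therefore forces all pairs in $\M$ to be aligned. It remains to show that pairwise alignment implies (iii).

Fix a member $q^0$ and replace every $q_d$ by $(q^0_d)^{-1}\circ q_d$. This leaves the maps $H_d$ unchanged. Now $q^0_d$ is the identity, and the other members are $q^i_d=\Phi^i_{\chi_i(d)}$, with generators $B_i$ and nonconstant indices $\chi_i$. By Assumption~\ref{as:rich}(ii), the $B_i$ have no common zero. Let $\mathcal L$ be their linear span. I will find an increasing diffeomorphism $\tau$ of $\R$ such that (iii) holds with $T(d,\cdot)=\tau\circ(q_d^0)^{-1}$.

If $\dim\mathcal L=1$, the generators are multiples of one positive function $B$ whose flow exists for all times. A primitive $\tau$ of $1/B$ maps onto $\R$ and gives \eqref{eq:A}. Assume from now on that $\dim\mathcal L\ge2$, and write $[V,W]=VW'-WV'$.

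\medskip\noindent\emph{Step 1. If $B_i$ and $B_j$ are linearly independent, there are constants $\lambda$, $\mu$ and $c\neq0$ such that}
\begin{equation}\label{eq:rel}
[B_i,B_j]=\lambda B_i+\mu B_j,\qquad G_{-\mu}(\chi_i)=c\,G_\lambda(\chi_j),
\end{equation}
\emph{with $G$ as in \eqref{eq:flow}.}

Define $\Pi_tW=(W\circ\Phi^i_t)/(\Phi^i_t)'$. These operators form a group, and
\[
\Pi_tB_i=B_i,\qquad\partial_t\Pi_tW=[B_i,\Pi_tW]=\Pi_t[B_i,W].
\]
Alignment of $q^i$ and $q^j$ reads $\Phi^j_{\chi_j(d)}=\Phi^i_{\chi_i(d)}\circ\Psi_{\chi(d)}$, where the flow $\Psi$ has some generator $W$. Differentiating in $d$ gives the two equivalent identities
\begin{equation}\label{eq:diff}
\nabla\chi_j\,B_j-\nabla\chi_i\,B_i=\nabla\chi\;\Pi_{-\chi_i}W,\qquad
\nabla\chi_j\;\Pi_{\chi_i}B_j-\nabla\chi_i\,B_i=\nabla\chi\;W .
\end{equation}
The first, at a point where $\nabla\chi_j\ne0$, shows that $W$ is not a multiple of $B_i$. Where $\nabla\chi_i\neq0$, its left side is nonzero. Hence $\Pi_tW\in\operatorname{span}(B_i,B_j)$ for all $t$ in some open interval. For such $t$, the pair $(B_i,\Pi_tW)$ is a basis of this span, and its bracket $\partial_t\Pi_tW$ lies in the span. This proves the first equation in \eqref{eq:rel}.

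Solving $\partial_t\Pi_tB_j=\lambda B_i+\mu\Pi_tB_j$ gives $\Pi_tB_j=e^{\mu t}B_j+\lambda G_\mu(t)B_i$. By the second identity in \eqref{eq:diff}, $W$ lies in the span. After rescaling $W$ and $\chi$, we may write $W=B_j-cB_i$. Comparing coefficients gives
\[
\nabla\chi=e^{\mu\chi_i}\nabla\chi_j,\qquad\nabla\chi_i=\{\lambda G_\mu(\chi_i)+ce^{\mu\chi_i}\}\nabla\chi_j .
\]
So $v=G_{-\mu}(\chi_i)$ solves $\nabla v=(\lambda v+c)\nabla\chi_j$ with $v(0)=0$. The unique solution is $cG_\lambda(\chi_j)$. Finally, $c\neq0$ because $\chi_i\not\equiv0$.

\medskip\noindent\emph{Step 2. An element of $\mathcal L$ that vanishes on an interval is zero.}

On a component of $\{B_i\neq0\}$, use the coordinate $t=\int\dd u/B_i$, in which the vector field $B_i$ equals $1$. By \eqref{eq:rel}, each $B_j$ is constant or solves $B_j'=\lambda+\mu B_j$ in this coordinate. So all elements of $\mathcal L$ are analytic in $t$. These charts cover $\R$. The set of points near which a given element vanishes is therefore open and closed.

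\medskip\noindent\emph{Step 3. The dimension of $\mathcal L$ is two.}

Pick any generator, call it $B_1$, and work in one of its charts. By Steps 1 and 2, a generator $B_j$ that is not proportional to $B_1$ has the form
\[
B_j=a_j+b_je^{\mu_jt}\quad\text{if }\mu_j\neq0,\qquad B_j=a_j+b_jt\quad\text{if }\mu_j=0 .
\]
Here $b_j\ne0$, and $\mu_j$ is the constant $\mu$ in \eqref{eq:rel} for the pair $(1,j)$. If all the $\mu_j$ agree, Step 2 gives $\dim\mathcal L=2$.

Suppose instead that $\dim\mathcal L\ge3$, and take $\mu_j\neq\mu_k$. By Step 1, $[B_j,B_k]\in\operatorname{span}(B_j,B_k)$. If $\mu_j=0$, the bracket contains a nonzero multiple of $te^{\mu_kt}$, which is impossible. So both exponents are nonzero, and
\[
[B_j,B_k]=a_jb_k\mu_ke^{\mu_kt}-a_kb_j\mu_je^{\mu_jt}+b_jb_k(\mu_k-\mu_j)e^{(\mu_j+\mu_k)t}.
\]
This lies in the span only if $\mu_k=-\mu_j$ and $a_ja_k=b_jb_k$. Hence the exponents take exactly two values $\pm\mu\neq0$, and the ratio $a_j/b_j$ is determined by the exponent. By Step 2, the generators lie on exactly three lines in $\mathcal L$.

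There are at least four members besides $q^0$, so two of them have proportional generators. The choice of $B_1$ was arbitrary. We may therefore call these members $1$ and $2$, and rescale so that $B_2=B_1$. Apply \eqref{eq:rel} to the pairs $(1,j)$ and $(2,j)$, first with $\mu_j=\mu$ and then with $\mu_j=-\mu$. For nonzero constants $c_1$ and $c_2$, this gives
\[
e^{-\mu\chi_2}-1=c_1(e^{-\mu\chi_1}-1),\qquad e^{\mu\chi_2}-1=c_2(e^{\mu\chi_1}-1).
\]
Thus $(1-c_1+c_1/x)(1-c_2+c_2x)=1$ for all $x=e^{\mu\chi_1(d)}$, and these values fill an interval. The coefficients of $x$ and $1/x$ must vanish, so $c_1=c_2=1$. Then $\chi_1=\chi_2$ and the two members coincide, a contradiction.

\medskip\noindent\emph{Step 4. The model has the form \eqref{eq:H}.}

By Steps 1 and 3, $\mathcal L$ is a two-dimensional Lie algebra. It is not abelian, because $[B_1,B_j]=B_j'\neq0$ in the chart above. It therefore has a basis with $[V,W]=V$. If $V(u_0)=0$, then $W(u_0)\neq0$, and $V'=V(W'-1)/W$ forces $V$ to vanish near $u_0$. This contradicts Step 2. So $V$ has no zero, and we may take $V>0$.

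Put $\tau=W/V$. Then $\tau'=1/V$, and in the coordinate $\tau$ we have $V=1$ and $W=\tau$. Every generator thus has the form $B_i=a_i+b_i\tau$. The flows exist for all times, so every generator must vanish at a finite endpoint of $\tau(\R)$. Two linearly independent affine functions have no common zero. Hence $\tau(\R)=\R$.

By \eqref{eq:flow}, in this coordinate
\[
q_d^i(\tau)=\tau+S_i(d)(a_i+b_i\tau),\qquad S_i=G_{b_i}(\chi_i).
\]
Since $[B_i,B_j]=b_jB_i-b_iB_j$, equation \eqref{eq:rel} says that $S_i$ and $S_j$ are proportional whenever $B_i$ and $B_j$ are not. If $B_i$ and $B_j$ are proportional, compare both with a third generator that is not. Hence all the $S_i$ are multiples of one function $S$, which is \eqref{eq:H}. \qed

\subsection{Proof of Corollary \ref{cor:linear}}

Sufficiency in (a) follows from Theorem~\ref{thm:main}. In (b) it follows from Lemma~\ref{lem:pair}(a), because the index \eqref{eq:chi} is strictly increasing.

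For necessity, all pairs must be aligned. In (b) this follows from Lemma~\ref{lem:pair}(b) with $f(d|0)=1$ and $f(d|1)=2d$. Run the preceding proof with $q^0(d,u)=u$. The constant function is a generator. If $\dim\mathcal L=1$, all members are additive. Otherwise the constant is an element of $\mathcal L$ without zeros, hence a multiple of $V$, and $\tau$ is affine. All members then have the form $u+S(d)(\beta+\delta u)$. Every $\alpha'd$ is a multiple of $S(d)$, so $p=1$ and we may take $S(d)=d$.

For (b), it remains to exclude a member $m(d)+u$ with $m$ nonlinear. Let $D=Z$ with probability $1/2$, and let $D$ be uniform otherwise. Let $\varepsilon$ be independent of $(D,Z)$. The function $m(d)-m(1)d$ vanishes at $0$ and $1$. So $Y-m(1)D$ is independent of $Z$, and $m(1)d+u$ generates the same distribution. \qed

\subsection{Proof of Theorem \ref{thm:ls}}

Here $H_d(u)=u+a_d+b_du$, with $(a_d,b_d)=(\tilde m-m,\tilde g-g)(d)/g(d)$ and $1+b_d>0$. If the two differences are linearly dependent, all the $(a_d,b_d)$ are multiples of one $(a,b)\ne0$. By \eqref{eq:flow} the pair is aligned. The proof of Lemma~\ref{lem:pair}(a), which also applies to finite $\D$, gives identification.

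If the differences are linearly independent, then $a_{d_1}b_{d_2}\neq a_{d_2}b_{d_1}$ for some $d_1,d_2$. The maps $H_{d_1}$ and $H_{d_2}$ then do not commute, so the pair is not aligned. This settles the case of the cube.

For finite $\D$, it suffices to solve \eqref{eq:ghost}, since dilutions of $f(d|z)=1\{d=z\}$ are complete. Let $\Lambda_d$ send a signed density to its image under $H_d^{-1}$. Write $\nu_d=\gamma(d,\cdot)$ and set $\nu_0=-\sum_{d\neq0}\nu_d$. By linearity, it is enough to find, for each $d^*\ne0$, bounded compactly supported functions with
\begin{equation}\label{eq:finite}
\sum_{d\neq0}(\Lambda_d-I)\nu_d=0,\qquad\int\nu_d=1\{d=d^*\}\quad(d\neq0).
\end{equation}
Write $\Lambda=\Lambda_{d_1}$ and $\Lambda'=\Lambda_{d_2}$. Then $\Lambda\Lambda'=\Sigma\Lambda'\Lambda$, where $\Sigma$ is translation by some $c\neq0$. Let $s$ be the slope of $H_{d^*}^{-1}$. Let $\nu$ be the density of the sum of independent uniform variables on $[0,|c|]$ and $[0,|c|/s]$.

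Both $\nu$ and $\Lambda_{d^*}\nu$ are uniform modulo $c$, so $\sum_{l\in\mathbb Z}\Sigma^l(\Lambda_{d^*}-I)\nu=0$. Therefore
\[
\omega=(\Lambda'\Lambda)^{-1}\sum_{l\ge0}\Sigma^l(\Lambda_{d^*}-I)\nu
\]
is bounded and compactly supported. It satisfies $(\Lambda\Lambda'-\Lambda'\Lambda)\omega=-(\Lambda_{d^*}-I)\nu$, that is,
\[
(\Lambda_{d^*}-I)\nu+(\Lambda-I)\{(\Lambda'-I)\omega\}+(\Lambda'-I)\{(I-\Lambda)\omega\}=0 .
\]
The two functions in braces integrate to zero. Assign $\nu$ to $d^*$ and these functions to $d_1$ and $d_2$, adding them if indices coincide. This gives \eqref{eq:finite}. \qed

\subsection{Proof of Corollary \ref{cor:g}}

If every $g$ is affine on $\D$, the model is contained in \eqref{eq:linear}. Theorem~\ref{thm:ls} then identifies $(\beta,\delta)$, hence the law of $\varepsilon$, hence $\alpha_1$.

If some $g$ is not affine, take any $\alpha_1\neq\tilde\alpha_1$, and let $q=\alpha_1d+g(d)u$ and $\tilde q=\tilde\alpha_1d+u$. The functions $(\tilde\alpha_1-\alpha_1)d$ and $1-g(d)$ are linearly independent. Apply Theorem~\ref{thm:ls} with an $f_0$ that is symmetric in $u$, so that $E[\varepsilon]=0$. The resulting distribution satisfies \eqref{eq:agmm} with parameters $(\alpha_1,0,g)$ and with $(\tilde\alpha_1,E[\tilde\varepsilon],1)$. \qed

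\subsection{Proof of Proposition \ref{prop:strong}}

Let $\mathcal I$ be the interval, and fix $z_0$. Put $k_z=f(\cdot|z)-f(\cdot|z_0)$ and $\kappa_z(d)=-\int_0^dk_z$. For a nonzero $\zeta\in C_c^\infty(\mathcal I)$, let $A_1=\zeta(d)\sin Nd$ and $A_2=\zeta(d)\cos Nd$. Their Gram matrix tends to a positive multiple of the identity as $N\to\infty$. For large $N$, their span thus has a dual basis $w_1,w_2$ with $|w_i|\le C$ and $|w_i'|\le CN$. Two integrations by parts show that $r_i=\langle\kappa_z,A_i\rangle$ is $O(N^{-2})$, uniformly in $z$.

Let $\sigma=\eta\{A_1(d)+uA_2(d)\}$. Let $\tilde q_d=H_d$ solve $\partial_dH_d=\sigma(d,H_d)$ with $H_0(u)=u$. It is affine and increasing in $u$. Let $h$ be the density proportional to $(1+u^2)^{-2}$. Choose $\omega\in C_c^\infty(\R)$, linearly in $(r_1,r_2)$, with $\int\omega=-r_2$ and $\int u\,\omega=r_1$. Put
\[
K=h(u)(\kappa_z-r_1w_1-r_2w_2)+\omega(u)(uw_1-w_2),\qquad\gamma_z=-\partial_dK-\partial_u(\sigma K).
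\]
Then $\langle K(\cdot,u),\sigma_u\rangle=0$ and $\int K\dd u=\kappa_z$. Identity \eqref{eq:parts} holds for compactly supported $\psi$, and $\sigma K\to0$ as $|u|\to\infty$. So \eqref{eq:ghost} holds with $k=k_z$. Since $(1+|u|)|h'(u)|\le Ch(u)$,
\[
|\gamma_z-h(u)k_z(d)|\le C(N^{-1}+\eta)\,h(u)\,1\{d\in\mathcal I\}.
\]
For large $N$ and small $\eta>0$, the function $h(u)f(d|z_0)+\gamma_z$ is therefore a density. It has first stage $f(d|z)$ and makes both residuals independent of $Z$. The average effect under $\tilde q$ is $H_d(\mu)-\mu$, where $\mu=E[\tilde\varepsilon]$. It vanishes for all $d$ only if $A_1+\mu A_2\equiv0$, which is false. \qed

\subsection{Proof of Lemma \ref{lem:stab}}

Constants depend only on $M$. Let $\tilde\theta\neq\theta$, and use the notation of Example~\ref{ex:linear}, so that $\tilde\varepsilon=\varepsilon(\tilde\theta)=\Phi_{-\chi(D)}(\varepsilon)$. Let $\Delta$ denote the difference between expectations given $Z=1$ and given $Z=0$. Since $M^{-2}\le\chi'\le M^2$, dominance gives $\Delta\chi(D)\ge\pi/M^2$.

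Let $u^*=-a/b$ and $\mathcal W=\{u:|u|\le R,\ |u-u^*|\ge\rho\}$. If $b=0$, omit everything that involves $u^*$. Put $\psi(u)=\int_{-\infty}^u1_{\mathcal W}/B$. Then
\[
\psi(\varepsilon)-\psi(\tilde\varepsilon)=\int_0^{\chi(D)}1\{\Phi_{-t}(\varepsilon)\in\mathcal W\}\dd t=\chi(D)-U,
\]
where $0\le U\le\int_0^{\chi(1)}1\{\Phi_{-t}(\varepsilon)\notin\mathcal W\}\dd t$.

For $0\le t\le\chi(1)$, the map $\Phi_{-t}$ equals $H_d^{-1}$ for some $d$. It is affine, with slope in $[M^{-2},M^2]$ and intercept at most $2M^2$ in absolute value. Independence, the density bound and Chebyshev's inequality give $E[U|Z]\le C(\rho+R^{-2})$. Take $\rho=R^{-2}=c\pi$, with $c$ so small that this bound is at most $\pi/(2M^2)$. Since $\Delta\psi(\varepsilon)=0$,
\[
\frac{\pi}{2M^2}\le|\Delta\psi(\tilde\varepsilon)|\le Q(\tilde\theta)\int_{\mathcal W}\frac{\dd u}{|B(u)|}.
\]
On $\mathcal W$ we have $|a|\le|B(u)|+|b|R$ and $|b|=|B(u)|/|u-u^*|$. Hence
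\[
\|\tilde\theta-\theta\|\int_{\mathcal W}\frac{\dd u}{|B(u)|}\le2R+2(1+R)\log(1+R/\rho)\le\frac C\pi .
\]
The last two displays give the result. \qed

\subsection{Proof of Theorem \ref{thm:est}}

The events $\{\varepsilon(\tilde\theta)\le u\}$ are half-planes in $(D,Y)$. For each instrument group, take the largest difference between empirical and population probabilities of a half-plane, and let $\Xi$ be the sum of the two. Then $\sup_\Theta|\widehat Q-Q|\le\Xi$. Half-planes form a Vapnik--Chervonenkis class, so $E[\Xi^2]\le C/n_*$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1).

Since $Q(\theta)=0$, we have $Q(\widehat\theta)\le2\Xi$. Also $Q\le\sqrt{2\log(4/\xi)/n_*}+\Xi$ on $\mathcal C$. Lemma~\ref{lem:stab} now gives $E\|\widehat\theta-\theta\|^2\le C/(\pi^4n_*)$ and the bound on the diameter.

Next, $|\varepsilon_i(\widehat\theta)-\varepsilon_i|\le M\|\widehat\theta-\theta\|(1+|\varepsilon_i|)$. Therefore
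\[
|\widehat\alpha_1-\alpha_1|\le C\|\widehat\theta-\theta\|\Big(1+\frac1n\sum_i|\varepsilon_i|\Big)+C\Big|\frac1n\sum_i\varepsilon_i-E[\varepsilon]\Big|,
\]
and the Cauchy--Schwarz inequality gives the bound for $\widehat\alpha_1$.

Finally, within each group, the empirical distribution function of the $\varepsilon_i$ differs from $F_\varepsilon$ by more than $x$ with probability at most $2\exp(-2n_*x^2)$ (Massart, 1990). Taking $2x=\sqrt{2\log(4/\xi)/n_*}$ proves coverage. \qed

\end{document}
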